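# The rate of Gaussian approximation for the supremum of the normalized empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the normalized empirical process $\nu_n$ on a countable class $\mathfrak F$ of functions bounded by 1 whose uniform $L^2$ covering numbers are at most $\exp(C\delta^{-p})$, $0<p<2$. Let $G$ be its Gaussian limit. At levels bounded away from zero, we show that the distribution functions of $\sup_{\mathfrak F}|\nu_n|$ and $\sup_{\mathfrak F}|G|$ differ by at most $n^{-\min(1/2,\,1/p-1/2)}$, up to a constant and a power of $\log n$. The bound is uniform in the sample size, the sampling law and the class. For every $p$, no bound with this uniformity can have a better power of $n$. Random exchange of paired observations estimates the distribution with the same accuracy, which gives confidence bands.

*Key words and phrases:* empirical measure, uniform entropy, Berry–Esseen bound, symmetrization.

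## § 1. Introduction

Let $\xi_1,\xi_2,\dots$ be independent observations with law $P$ on a measurable space $X$. Write $P_n$ for their empirical measure and $\nu_n:=n^{1/2}(P_n-P)$. Throughout, $\mathfrak F$ is a countable class of measurable functions with $|f|\le1$, and $\|z\|:=\sup_{\mathfrak F}|z(f)|$. We denote by $G=G_P$ the centered Gaussian process with the covariance of $\nu_n$.

**Definition.** $N(\delta,\mathfrak F)$ is the supremum, over finitely supported probability measures $\lambda$, of the least number of $L^2(\lambda)$ balls of radius $\delta$, centered in $\mathfrak F$, which cover $\mathfrak F$.

Our hypothesis is that, for some $C\ge1$ and $0<p<2$,
$$N(\delta,\mathfrak F)\le\exp(C\delta^{-p}),\qquad 0<\delta\le1.\tag{1}$$
Yukich [18] deduced from (1) that $\Pr\{\|\nu_n\|>M\}\le8e^{-M^2/5}$ for every $n$ and all large $M$, and showed that $p$ cannot exceed 2. He was motivated by nonparametric estimation. To set a confidence band at a prescribed level, however, one needs the value of this probability. We determine, up to logarithms, how accurately the Gaussian limit gives that value under the same hypothesis.

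Two approaches have been used. The first couples $\nu_n$ with $G$ uniformly on $\mathfrak F$, as in Koltchinskii [11] and Rio [16]. Beck [2] showed that even for the balls of $\mathbf R^d$ the error of a coupling is at least of order $n^{-1/(2d)}$.

The second compares the suprema directly. Norvaiša and Paulauskas [14] and Chernozhukov, Chetverikov and Kato [5] reached errors near $n^{-1/6}$ for classes of Vapnik–Červonenkis type. For maxima of $m$ coordinates the power $n^{-1/4}$ was obtained in [6], and sharp bounds without covariance restrictions are the subject of the recent preprint [7]. Such bounds cannot in general be smaller than $(\log m)^{3/2}n^{-1/2}$ [9]. A bound of that order would handle polynomial covering numbers, and we claim no novelty in that case. Under (1), balancing it against the error $\delta^{1-p/2}$ of a $\delta$-net gives only $n^{-(2-p)/(4+4p)}$. At $p=1$ this is $n^{-1/8}$, whereas we obtain $n^{-1/2}$ up to logarithms.

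The main theorem and examples are in § 2. In § 3 we compare expected maxima by chaining the remainder in Lindeberg's method. The new ingredient is a decomposition adapted to the Hessian of the expected Gaussian maximum. In § 4 we pass to distribution functions. In § 5 we show that the symmetrized process of [18] estimates the unknown distribution at the same rate.

## § 2. Gaussian approximation: the main theorem

Put
$$\kappa:=\min\Big(\frac12,\ \frac1p-\frac12\Big),\qquad r_n:=(\log 2n)^{15}\,n^{-\kappa}.$$

**THEOREM 1.** *Let $\mathfrak F$ be countable, bounded by 1, and satisfy (1). For each $M_0>0$ there is $K=K(p,C,M_0)$ such that, for every $P$,*
$$\big|\Pr\{\|\nu_n\|>M\}-\Pr\{\|G\|>M\}\big|\le K r_n e^{-M^2/5}\qquad\forall n\ge1,\ \forall M\ge M_0.\tag{2}$$

*Remark.* Nothing is assumed about the covariance, and the variances may be arbitrarily small. The power of the logarithm has not been optimized.

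The exponent $\kappa$ in (2) cannot be increased for any $p$.

**EXAMPLE 2.1.** For $p\le1$, take a single function with values $\pm1$ and mean zero. The law of $\|\nu_n\|$ has atoms of order $n^{-1/2}$ near 1.

For $1<p<2$, let $m=16n$ and $\delta=m^{-1/p}$. Let $P$ be uniform on $\{-1,1\}\times\{1,\dots,m\}$, and let $\mathfrak F$ consist of the functions $(e,i)\mapsto(e+\delta s_i)/2$, $s\in\{-1,1\}^m$. This class has $2^m$ elements and diameter $\delta$, so (1) holds with $C=1$. For $z=\nu_n$ or $G$,
$$2\|z\|=|z(e)|+\delta\sum_i|z(1_{\{i\}})|.$$
For $\nu_n$ the sum is at most $2\sqrt n$. For $G$ it is independent of $G(e)$, has mean $(2(m-1)/\pi)^{1/2}\ge3\sqrt n$, and has variance at most 1. Chebyshev's inequality and the scalar Berry–Esseen theorem give
$$\Pr\{\|G\|>1\}-\Pr\{\|\nu_n\|>1\}\ge\Pr\{2-\tfrac52\delta\sqrt n<|G(e)|\le2-2\delta\sqrt n\}-O(n^{-1/2}).$$
For large $n$ this exceeds a positive multiple of $n^{1/2-1/p}$.

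**EXAMPLE 2.2.** Let $\mathfrak F$ be a countable set of products $g\cdot1_A$, where $g$ ranges over the unit ball of $C^\alpha([0,1]^d)$, $\alpha>d/2$, and $A$ over a Vapnik–Červonenkis class. Then (1) holds with $p=d/\alpha$ [17, §§ 2.6–2.7]. Up to logarithms, the error in (2) is $O(n^{-1/2})$ for $\alpha\ge d$ and $O(n^{1/2-\alpha/d})$ for $d/2<\alpha<d$. The first case includes the bounded Lipschitz functions on $[0,1]$.

## § 3. Comparison of expected maxima

In this section $K$ denotes absolute constants, and $h_k:=2^{-k}$.

**THEOREM 2.** *Let $X$ and $T$ be finite, and let $a_j$, $j\in T$, be functions on $X$ with $Pa_j=0$ and $|a_j|\le1$. Let $\mathcal A_1,\dots,\mathcal A_m$ be partitions of $T$, the last into singletons. Suppose that $\|a_i-a_j\|_{\sup}\le h_k$ whenever $i,j$ lie in one cell of $\mathcal A_k$, and put*
$$\Gamma:=\sum_{k=1}^m h_k\log(e|\mathcal A_k|).$$
*Then, for all $n\ge1$ and $x\in\mathbf R^T$,*
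$$\Big|E\max_j\Big(x_j+\sum_{i\le n}a_j(\xi_i)\Big)-E\max_j\big(x_j+\sqrt n\,G(a_j)\big)\Big|\le K(m+\log^42n)\,\Gamma.$$

We may assume that $|T|\ge2$ and that $P$ charges every point. We may also assume that the partitions are nested, since taking successive common refinements at most doubles $\Gamma$.

Choose one of the functions $a_i$ in each cell of $\mathcal A_k$, and let $c_j^k$ be the one chosen for the cell of $j$. Put $c^0_j=0$. Then $c_j^m=a_j$ and $|c^k_j-c_j^{k-1}|\le2h_k$.

We smooth the maximum with the noise
$$\zeta_j:=h_m\beta_j+4m\sum_{k=1}^m h_k\theta_{k,j}.$$
The $\beta_j$ are centered standard Gumbel variables. The variable $\theta_{k,j}$ is common to all $j$ in one cell of $\mathcal A_k$ and has density proportional to $1/\cosh s$. Apart from these identifications, all the variables are independent. They have exponential tails, so $E\max|\zeta_j|\le Km\Gamma$.

For a centered Gaussian vector $Y$ independent of $\zeta$, let
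$$u(x):=E\max_j(x_j+\zeta_j+Y_j).\tag{3}$$
Integrating out the $\beta_j$ shows that $u$ arises from $h_m\log\sum_je^{x_j/h_m}$ by finitely many convolutions along lines, with smooth positive log-concave densities. Hence all derivatives of $u$ are bounded. The numbers $\pi_j:=\partial_ju>0$ form the law of the a.s. unique maximizer in (3). Each $\pi_j$ is log-concave in $x$, by Prékopa's theorem.

For $i\ne j$ we have $w_{ij}:=-\partial_i\partial_ju>0$. Define
$$(Lv)_j:=\partial_v\log\pi_j=\pi_j^{-1}\sum_{i\ne j}w_{ij}(v_j-v_i).$$
The operator $L$ is self-adjoint in $L^2(\pi)$. The Hessian $D^2u$ annihilates constants and is positive definite on $\mathbf 1^\perp$, where we take its inverse.

We need five lemmas. Write $a(y):=(a_j(y))_{j\in T}$ and, with $x$ fixed,
$$R(v):=u(x+v)-u(x)-\pi\cdot v-\tfrac12D^2u(v,v).$$

**LEMMA 3.1.** *We have $|La(y)|\le1$ for every $y\in X$. Moreover, whenever $|Lv|\le1$,*
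$$\sum_j|\partial_jR(v)|\le2\sum_j\pi_j(Lv)_j^2.\tag{4}$$

*Proof.* The density of $\theta_{k,j}$ has logarithmic derivative bounded by 1. Hence $|\partial_{1_A}\pi_j|\le\pi_j/(4mh_k)$ for $A\in\mathcal A_k$. These derivatives sum to zero over $A$, and are nonpositive unless $j\in A$. Their absolute values therefore sum to at most $\pi_j/(2mh_k)$. The vector $c^k(y)-c^{k-1}(y)$ is constant on cells and bounded by $2h_k$, so its image under $L$ is bounded by $1/m$. Summing over $k$ proves the first assertion.

The numbers $\partial_jR(v)=\pi_j(x+v)-\pi_j-\pi_j(Lv)_j$ sum to zero. By log-concavity,
$$\partial_jR(v)\le\pi_j\big(e^{(Lv)_j}-1-(Lv)_j\big)\le\pi_j(Lv)_j^2.$$
This gives (4). ∎

The next lemma rests on the matrix version of Prékopa's theorem, due to Raufi [15]; see also [8]. We include a proof of the case needed.

**LEMMA 3.2.** *Let $B$ be a symmetric matrix and $z_k:=\sum_{i,j}B_{ij}\partial_{ijk}u$. Then*
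$$\sum_{i,j,k,l}B_{ij}B_{kl}\,\partial_{ijkl}u\le\langle(D^2u)^{-1}z,z\rangle.$$

*Proof.* Consider the following property of a smooth function $V$ whose values are positive definite operators: for all vectors $b_k$,
$$\sum_{k,l}\langle\partial_k\partial_lV\,b_k,b_l\rangle\le\langle V^{-1}z,z\rangle,\qquad z:=\sum_k\partial_kV\,b_k.\tag{5}$$
We prove (5) for $V=D^2u$ on $\mathbf 1^\perp$. For a Hessian, both sides depend only on the symmetric part $B$ of the matrix with columns $b_k$.

First let $u=\log\sum e^{x_j}$. Its derivatives of order at least two are the cumulants of $Z=e_J-\pi$, where $J$ has law $\pi$. Put $q=\langle BZ,Z\rangle$. The left side of (5) is $\operatorname{Var}q-2\operatorname{tr}(BVBV)$. The right side is $\operatorname{Var}q$, since every function of $J$ is affine in $Z$. So (5) holds.

Affine substitutions preserve (5). So does multiplication by a smooth positive log-concave scalar $\omega$. Indeed, on expanding, the left side minus the right side becomes $\omega$ times its old value plus
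$$\omega\sum_{k,l}(\partial_k\partial_l\log\omega)\langle Vb_k,b_l\rangle\le0.$$

It remains to integrate out one variable $s$ over a compact interval. Let $Q(s)$ and $z(s)$ be the left side and the vector in (5), formed with the other variables only. Put $e:=(\int V)^{-1}\int z$. There is a function $\eta$, vanishing at both endpoints, with $(V\eta)'=Ve-z$. Thus $z+V'\eta=V(e-\eta')$. Apply (5) with $\eta(s)$ as the vector attached to $s$:
$$Q+2\langle z',\eta\rangle+\langle V''\eta,\eta\rangle\le\langle V(e-\eta'),e-\eta'\rangle.$$
By parts, the second and third terms together integrate to $-2\int\langle V(e-\eta'),\eta'\rangle$. Hence
$$\int Q\le\int\langle Ve,e\rangle-\int\langle V\eta',\eta'\rangle\le\Big\langle\Big(\int V\Big)^{-1}\int z,\int z\Big\rangle,$$
which is (5) for $\int V$. Letting the interval increase to $\mathbf R$, dominated convergence shows that each convolution defining $u$ preserves (5). ∎

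Now fix $t\ge1$. Let $g$ be a standard Gaussian vector in $\mathcal H:=L^2(tP)$, and take $Y_j=\langle a_j,g\rangle_{\mathcal H}$. Fix $x$, and with it $\pi$ and $L$.

An *array* is a function $b=(b_j(y))$ on $T\times X$. Norms and inner products of arrays refer to the measure $\pi\otimes tP$, of mass $t$. The operator $L$ acts on the index $j$, and $\mathcal E(b):=\langle b,Lb\rangle$. Define
$$W(b):=\min_{x'}\Big\{E\max_j\big(x'_j+\zeta_j+\langle b_j,g\rangle_{\mathcal H}\big)-\pi\cdot x'\Big\}.$$
The expression in braces is invariant along $\mathbf 1$, and is strictly convex and coercive on $\mathbf 1^\perp$. At its minimum the maximizing index has law $\pi$. For $b=a$ the minimum is attained at $x$. Prescribing the law of the index in this way goes back to Fernique; see Liu [13] for recent uses.

**LEMMA 3.3.** *For every array $b$, $\ W(b)-W(a)\le\frac12\big(\mathcal E(b)-\mathcal E(a)\big)$.*

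*Proof.* Let $\Sigma_a,\Sigma_b$ be the Gram matrices in $\mathcal H$, and put $B=\Sigma_b-\Sigma_a$. For $0\le s\le1$ let $U(s,\cdot)$ be (3) with covariance $\Sigma_a+sB$. Then $\partial_sU=\frac12\sum B_{ij}\partial_{ij}U$. Put $\psi(s):=\min_{x'}\{U(s,x')-\pi\cdot x'\}$. By the implicit function theorem and Lemma 3.2, at the minimizer,
$$\psi''=\partial_s^2U-\langle(D^2U)^{-1}\nabla\partial_sU,\nabla\partial_sU\rangle\le0.$$
Hence $\psi(1)-\psi(0)\le\psi'(0)=\frac12(\mathcal E(b)-\mathcal E(a))$. ∎

**LEMMA 3.4.** *For every array $b$, $\ W(a)-W(b)\le4\big(\Gamma\|a-b\|_1\big)^{1/2}$.*

*Proof.* Suppose first that two arrays $c,r$ satisfy $\langle r_i-r_j,c_i-c_j\rangle_{\mathcal H}\ge0$ whenever $i,j$ lie in one cell of a partition $\mathcal A$. We claim that
$$W(c)-W(c+r)\le(2\log|\mathcal A|)^{1/2}\|r\|_2.\tag{6}$$
Let $J$ be the maximizing index at the minimum defining $W(c)$. It has law $\pi$. Using it as a competitor for $c+r$ gives
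$$W(c+r)\ge W(c)+E\langle r_J,g\rangle_{\mathcal H}.$$

Given $\zeta$, let $\Omega_j$ be the set of $g$ for which $j$ is the unique maximizer. If $g\in\Omega_i$, $g'\in\Omega_j$ and $i\ne j$, then $\langle c_i-c_j,g-g'\rangle_{\mathcal H}>0$. Consequently, for $s>0$, the translates $\Omega_j+sr_j$ with $j$ in one cell are disjoint. Summing their Gaussian measures over all cells gives
$$E\exp\big(-s\langle r_J,g\rangle_{\mathcal H}-\tfrac12s^2\|r_J\|_{\mathcal H}^2\big)\le|\mathcal A|.$$
Jensen's inequality and optimization in $s$ prove (6).

For $0\le k\le m$ let $I^k_j(y)$ be the closed interval with center $c_j^k(y)$ and radius $2h_k$. Put $I_j^{m+1}(y)=\{a_j(y)\}$, $\mathcal A_0=\{T\}$ and $\mathcal A_{m+1}=\mathcal A_m$. These intervals decrease with $k$. Let $b^k_j(y)$ be the point of $I^k_j(y)$ nearest to $b_j(y)$, and put $b^{-1}=b$.

Then $b_j^k$ is the projection of $b_j^{k-1}$ onto a convex set which depends only on the cell of $j$ in $\mathcal A_k$. So (6) applies with $c=b^k$ and $r=r^k:=b^{k-1}-b^k$. Pointwise, $\sum_k|r^k|=|a-b|$, and $|r^k|\le4h_k$ for $k\ge1$. The term $k=0$ contributes nothing. Therefore
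$$W(a)-W(b)\le\sum_{k=1}^{m+1}\big(8h_k\|r^k\|_1\log|\mathcal A_k|\big)^{1/2}\le\big(12\,\Gamma\|a-b\|_1\big)^{1/2}.\qquad∎$$

With $b=a-r$, the last two lemmas give $\langle r,La\rangle\le\frac12\mathcal E(r)+4(\Gamma\|r\|_1)^{1/2}$. If the left side is positive, apply this inequality to $r$ multiplied by $\langle r,La\rangle/\mathcal E(r)$. We obtain, for every array $r$,
$$\langle r,La\rangle\le4\big(\Gamma\,\|r\|_1\,\mathcal E(r)\big)^{1/3}.\tag{7}$$
We exploit (7) by dyadic truncation, as is customary for Sobolev inequalities (cf. [12]). Put $\Lambda:=\lceil\log_22t\rceil$.

**LEMMA 3.5.** *For $0<h\le1$ there is an array $v$ with*
$$|a-v|\le h,\qquad|Lv|\le1,\qquad\|Lv\|_2^2\le512\,\Lambda^2\Gamma/h.$$

*Proof.* Choose $r$ to minimize $\|L(a-r)\|_2$ subject to $|r|\le h$. Put $v=a-r$ and $\varphi=Lv$. Minimality forces $r=h$ where $L\varphi>0$, and $r=-h$ where $L\varphi<0$. Thus
$$S:=\langle\varphi,La\rangle=\|\varphi\|_2^2+h\|L\varphi\|_1.$$

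Fix $y$. If $\varphi(y)$ is constant in $j$, it vanishes, because its $\pi$-mean is zero. Otherwise $L\varphi>0$ at an index where $\varphi(y)$ is largest. There $r=h$, so $Lr\ge0$ and $\varphi\le La\le1$. The same argument at a minimum gives $|\varphi|\le1$.

Let $[\varphi]_l$ be $\varphi$ truncated to $[-h_l,h_l]$, and put $\varphi_l:=[\varphi]_{l-1}-[\varphi]_l$. This is a nondecreasing 1-Lipschitz function of $\varphi$, bounded by $h_l$. Hence
$$\mathcal E(\varphi_l)\le\langle\varphi_l,L\varphi\rangle\le h_lS/h.$$
Since $\varphi_l$ vanishes where $|\varphi|\le h_l$, we also have $\sum_lh_l\|\varphi_l\|_1\le\|\varphi\|_2^2\le S$.

Now $\varphi=[\varphi]_\Lambda+\sum_{l=1}^\Lambda\varphi_l$. By (7) and Hölder's inequality,
$$S\le th_\Lambda+4\sum_{l=1}^\Lambda\big(\Gamma h_l\|\varphi_l\|_1S/h\big)^{1/3}\le1+4\big(\Lambda^2\Gamma S^2/h\big)^{1/3}.$$
So $S\le\max(2,512\Lambda^2\Gamma/h)$. Since $\Gamma\ge1/2$, the lemma follows. ∎

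*Proof of Theorem 2.* Let $u_t$ be (3) with $Y_j=\sqrt t\,G(a_j)$, and let $R_t$ be its remainder at an arbitrary point.

For $t\ge1$ and $1\le k\le\Lambda$, let $v^k$ be given by Lemma 3.5 with $h=h_k$. Join $v^0=0,v^1,\dots,v^\Lambda,a$ by segments. We have $|Lv|\le1$ along this path, and $|v^k-v^{k-1}|\le3h_k$. Integrating (4) along the path and then over $y$ gives
$$t\int|R_t(a(y))|\,dP(y)\le\sum_{k=1}^\Lambda6h_k\big(\|Lv^{k-1}\|_2^2+\|Lv^k\|_2^2\big)+2th_\Lambda\le K\Lambda^3\Gamma.$$
For $t<1$, Lemma 3.1 gives $|R_t(a(y))|\le2$ directly.

Let $S_k:=\sum_{i\le k}a(\xi_i)$, and let $\Pi$ be an independent Poisson process of rate 1. Since $Pa=0$, the derivative of $t\mapsto Eu_t(x+S_{\Pi(n-t)})$ is $-E\int R_t(a(y))\,dP(y)$, with the remainder taken at $x+S_{\Pi(n-t)}$. Integrate over $[0,n]$ and remove $\zeta$, at a cost of $Km\Gamma$. This proves the theorem with $S_{\Pi(n)}$ in place of $S_n$.

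To remove the Poisson variable, put $e(k):=E\max(x+S_k)$, which is nondecreasing by Jensen's inequality. Hoeffding's inequality along the partitions gives $E\max|S_k|\le K\Gamma\sqrt k$. Also $S_{k+1}$ is the average of the $k+1$ vectors $(1+1/k)(S_{k+1}-a(\xi_i))$. By convexity,
$$e(k+1)\le E\max\big(x+(1+1/k)S_k\big)\le e(k)+K\Gamma/\sqrt k.$$
Together with $e(1)-e(0)\le1$, this gives $|e(k)-e(n)|\le K\Gamma|k-n|/\sqrt n$. Hence $E|e(\Pi(n))-e(n)|\le K\Gamma$. ∎

## § 4. Proof of Theorem 1

From now on $K$ may depend on $p,C,M_0$. We may assume that $M_0\le1$. We may also assume that $p\ge1$, since (1) with $p<1$ implies (1) with $p=1$.

With a larger $C$, condition (1) passes to subclasses and to the classes $\{sf:|s|\le1\}$, $\{ff'\}$ and $\{(f-Pf)/2\}$. By monotone convergence we may therefore take $\mathfrak F$ finite, with $\mathfrak F=-\mathfrak F$. Then (1) bounds the covering numbers for every probability measure.

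**FACT 4.1** (entropy bounds and concentration; [17, §§ 2.2, 2.14], [3]). *Under (1), $E\|\nu_k\|\le K$ and $E\|G\|\le K$. The expected modulus of continuity of $G$ at $L^2(P)$ distance $\delta$ is at most $K\delta^{1-p/2}$, and the same holds for the isonormal process. Both $\Pr\{\|\nu_k\|>s\}$ and $\Pr\{\|G\|>s\}$ are at most $Ke^{-s^2/3}$.*

Recall that a set is *$h$-shattered* if there is a function $b$ on it such that every pattern of the inequalities $f\ge b+h$, $f\le b-h$ is realized in the class.

**FACT 4.2** ([1, Lemma 3.5]). *There are absolute constants $c,K>0$ with the following property. Let $0<h\le1$, and suppose that a class bounded by 1 has no $ch$-shattered set of more than $d$ points. Then on any $N$ points it splits into at most $\exp(K(d+1)\log^2(2N/h))$ parts of sup-norm diameter at most $h$.*

An $h$-shattered set of $d$ points carries at least $e^{d/8}$ functions at mutual $L^2$ distance at least $h$, by the Varshamov–Gilbert bound. Under (1) we may thus take $d\le Kh^{-p}$.

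**LEMMA 4.3.** *For every finite class bounded by 1 and satisfying (1), and all real numbers $x(f)$,*
$$\big|E\max_f(x(f)+\nu_n(f))-E\max_f(x(f)+G(f))\big|\le K(\log2n)^7n^{-\kappa}.$$

*Proof.* Whenever we replace the cells of a partition by representatives, we give each representative the largest value of $x$ in its cell. Put $N:=\lceil n^{4/(2-p)}\rceil$.

Suppose first that $P$ is supported on at most $N$ points. Choose $m\ge1$ with $h_m\asymp n^{-1/p}$, and apply Fact 4.2 at $h_1,\dots,h_m$. Passing to representatives of the last partition costs at most
$$2\sqrt n\,h_m+Kh_m^{1-p/2}\le Kn^{-\kappa}.$$
The functions $(f-Pf)/2$, with $f$ a representative, satisfy the hypotheses of Theorem 2 with
$$\Gamma\le K(\log2n)^2\sum_{k\le m}h_k^{1-p}\le K(\log2n)^3n^{1-1/p}.$$
Dividing its conclusion by $\sqrt n$ proves this case.

For general $P$, apply this to the empirical measure $P'$ of $N$ observations from $P$, and average. A sample of size $n$ from $P'$ repeats an index with probability at most $n^2/N$. Otherwise it is a sample from $P$. Including the change of centering, the empirical expectation changes by at most
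$$Kn^{5/2}/N+K(n/N)^{1/2}\le Kn^{-1/2}.$$

For the Gaussian expectations we use the following bound [4]. If two Gaussian vectors in $\mathbf R^d$ have equal means, and the variances of their increments differ by at most $\Delta$, then their expected maxima differ by at most $(\Delta\log d)^{1/2}$. For $G_P$ and $G_{P'}$, Fact 4.1 applied to products gives $E\Delta\le KN^{-1/2}$. Pass to a $\delta$-net in $L^2((P+P')/2)$ with $\delta=N^{-1/4}$. The mean error is at most
$$K\delta^{1-p/2}+K(N^{-1/2}\delta^{-p})^{1/2}\le Kn^{-1/2}.\qquad∎$$

Put $\ell:=\log n$, and call an event *negligible* if its probability is at most $e^{-\ell^2/K}$. Below, "large $n$" means $n\ge n_0(p,C,M_0)$. All processes are extended linearly to the span of $\mathfrak F$.

**LEMMA 4.4.** (a) *On $[M_0/2,\infty)$ the law of $\|G\|$ has a density bounded by $Ke^{-s^2/4}$.*

(b) *Let $\mathfrak D:=\{f\in\operatorname{conv}\mathfrak F:\operatorname{Var}_Pf\le\ell^{-2}\}$, and let $x=(k/n)^{1/2}\nu_k+(k'/n)^{1/2}G$ with $0\le k,k'\le n$. For large $n$, the event $\{\sup_{\mathfrak D}|x|\ge M_0/4\}$ is negligible.*

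*Proof.* Consider the isonormal process of any probability measure on the class $\{f-Pf\}$. Split it into its projection onto the span of a $\delta$-net and the independent remainder. The span has dimension at most $\exp(K\delta^{-p})$. By Jensen's inequality and Fact 4.1, the remainder has expected supremum at most $K\delta^{1-p/2}$.

(a) With a small fixed $\delta$, this splitting shows that $\Psi(s):=\Pr\{\|G\|\le s\}$ satisfies $\Psi(M_0/4)\ge1/K$. The function $\Psi$ is log-concave. So for almost every $s\ge M_0/2$,
$$\Psi'(s)\le-\frac4{M_0}\log\Psi(s-M_0/4)\le K\big(1-\Psi(s-M_0/4)\big)\le Ke^{-s^2/4}.$$

(b) On the part of the convex hull with $L^2$ norm at most $s$, the same splitting bounds the expected supremum by
$$\omega(s):=\inf_{0<\delta\le1}\big\{s\exp(K\delta^{-p})+K\delta^{1-p/2}\big\}.$$
This function is concave and tends to zero with $s$. Fact 4.1 for products gives
$$E\sup_{\mathfrak D}P_k(f-Pf)^2\le\ell^{-2}+Kk^{-1/2}.$$
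Symmetrization with Gaussian multipliers then yields $E\sup_{\mathfrak D}|\nu_k|\le K\omega(\ell^{-1}+Kk^{-1/4})$. Treating $k\le\sqrt n$ and $k>\sqrt n$ separately, we see that both terms of $x$ have expected supremum $o(1)$ on $\mathfrak D$, uniformly.

By Talagrand's inequality and Gaussian concentration [3], either supremum exceeds twice its mean plus $s$ with probability at most $\exp(-c\min(s^2\ell^2,s\sqrt n))$. Take $s=M_0/16$. ∎

*Proof of Theorem 1.* Fact 4.1 gives (2) when $n$ is bounded or $M>4\sqrt\ell$. So let $n$ be large and $M_0\le M\le4\sqrt\ell$. Then $w:=e^{-M^2/5}\ge n^{-16/5}$.

Put $\tau:=K_1\ell^7n^{-\kappa}$. Since $\kappa\le1/2$, Lemma 4.3 lets us fix $K_1\ge1$ so that
$$\big|E\max\big(x+(b/n)^{1/2}\nu_b\big)-E\max\big(x+(b/n)^{1/2}G\big)\big|\le\tau\tag{8}$$
for all $b\le n$, all finite subclasses of $\{sf:|s|\le1,\ f\in\mathfrak F\}$, and all $x$.

Let $G_i$ be independent copies of $G$, independent of the sample, and put
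$$Z_k:=n^{-1/2}\Big(\sum_{i\le k}G_i+\sum_{k<i\le n}(\delta_{\xi_i}-P)\Big).$$
Thus $Z_0=\nu_n$, and $Z_n$ has the law of $G$. We replace the summands in blocks. Define
$$k_0:=\lceil n\tau^2\ell^4\rceil,\qquad d_i:=\min(k_i,\lfloor n/\ell^6\rfloor),\qquad k_{i+1}:=\min(n,k_i+d_i),$$
and $\sigma_i:=(d_i/n)^{1/2}\le\ell^{-3}$. The sequence reaches $n$ within $K\ell^6$ steps. For large $n$ we have $\tau\ell^2\le\sigma_0\le2\tau\ell^2$ and
$$\sum_i\tau\ell/\sigma_i\le K/\ell+K\tau\ell^{10}\le1/4.\tag{9}$$

We claim that for every $z\ge M_0/2$,
$$\big|\Pr\{\|Z_{k_i}\|>z\}-\Pr\{\|Z_{k_{i+1}}\|>z\}\big|\le\frac{\tau\ell}{\sigma_i}\Pr\big\{\big|\|Z_{k_i}\|-z\big|\le2\sigma_i\ell\big\}+Kn^{-10}.\tag{10}$$
Write $\sigma=\sigma_i$ and
$$Z_{k_i}=x+\sigma G+Y,\qquad Z_{k_{i+1}}=x+\sigma G+Y'.$$
Here $Y,Y'$ are the empirical and Gaussian versions of the block being replaced, $\sigma G$ consists of $d_i$ earlier Gaussian summands, and $x$ is the rest. These four terms are independent.

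Outside a negligible event, $\|\sigma G\|$, $\|Y\|$ and $\|Y'\|$ are at most $\sigma\ell/2$, and $\sup_{\mathfrak D}|x|<M_0/4$. Apart from that event, the two events on the left of (10) can differ only on
$$B:=\big\{\big|\|x\|-z\big|\le\sigma\ell,\ \sup\nolimits_{\mathfrak D}|x|<M_0/4\big\},$$
and there both maxima may be restricted to $A:=\{f\in\mathfrak F:x(f)\ge z-\sigma\ell\}$.

Fix $x$ in $B$. We show that the variables $G(f)$, $f\in A$, have a common Gaussian factor; the use of such a factor for smoothing appears in [10]. Since $x\ge M_0/4$ on $\operatorname{conv}A$, this set misses $\mathfrak D$. Let $f_0$ be an element of least variance in $\operatorname{conv}A$, and let $\gamma$ be $G(f_0)$ normalized to variance one. By minimality,
$$s(f):=E\,\gamma G(f)\ge(\operatorname{Var}_Pf_0)^{1/2}\ge1/\ell,\qquad f\in A.$$
The process $G^\perp(f):=G(f)-s(f)\gamma$ is independent of $\gamma$. With $\Phi$ the standard normal distribution function, it follows that
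$$\Pr\{\max_A(x+\sigma G+Y)>z\}=E\,\Phi(\ell V/\sigma),\qquad V:=\max_{f\in A}\frac{x(f)-z+\sigma G^\perp(f)+Y(f)}{\ell s(f)}.$$
The same formula holds for $Y'$.

We have $\Phi(\ell v/\sigma)=\int(v-y)_+\,d\mu(y)$, where the signed measure $\mu$ is the second derivative of the left side and has total variation at most $\ell/\sigma$. Given $G^\perp$, the variable $(V-y)_+$ is a maximum of the kind in (8), over the functions $f/(\ell s(f))$ and $0$. Hence the probabilities for $Y$ and $Y'$ differ by at most $\tau\ell/\sigma$. Finally, outside the negligible event, $B$ implies $\big|\|Z_{k_i}\|-z\big|\le2\sigma\ell$. This proves (10).

Now let
$$\Delta(\theta):=\max_i\sup_{|z-M|\le\theta}\big|\Pr\{\|Z_{k_i}\|>z\}-\Pr\{\|G\|>z\}\big|,$$
and put $\eta:=3\ell^{-2}$. Suppose that $\theta+\eta\le M_0/2$ and $|z-M|\le\theta$. By Lemma 4.4(a), the probability on the right of (10) is at most $Kw\sigma_i\ell+2\Delta(\theta+\eta)$. Summing (10) and using (9),
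$$\Delta(\theta)\le K\tau\ell^8w+\tfrac12\Delta(\theta+\eta).\tag{11}$$
Iterate (11) $\lceil10\ell\rceil$ times from $\theta=M_0/4$. For large $n$ the argument stays below $M_0/2$. Since $\Delta\le1$ and $2^{-10\ell}\le\tau w$, we obtain $\Delta(M_0/4)\le K\tau\ell^8w$.

Lastly, $\|Z_0-Z_{k_0}\|\le\sigma_0\ell$ outside a negligible event. The left side of (2) is therefore at most
$$\Delta(\sigma_0\ell)+Kw\sigma_0\ell+n^{-10}\le K\tau\ell^8w\le Kr_nw.\qquad∎$$

## § 5. A variation of the main result

The law of $\|G\|$ depends on the unknown $P$. Let $\varepsilon_i$ be independent random signs, independent of the sample, with joint law $Q$. The symmetrized process of [18] is
$$\nu_n^0:=n^{-1/2}\sum_{i\le n}\varepsilon_i(\delta_{\xi_{2i}}-\delta_{\xi_{2i-1}}).$$
Its distribution under $Q$ can be computed from the data.

**THEOREM 3.** *Under the hypotheses of Theorem 1 there is $K=K(p,C,M_0)$ such that, for each $n$ and each fixed $M\ge M_0$, the inequality*
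$$\big|Q\{\|\nu_n^0\|>\sqrt2M\}-\Pr\{\|G\|>M\}\big|\le Kr_n$$
*holds with probability at least $1-1/n$.*

*Proof.* Put $\eta_i=(\xi_{2i},\xi_{2i-1})$. Then $\nu_n^0/2$ is the empirical process of the observations $(\varepsilon_i,\eta_i)$ on the functions $\varepsilon a(y,y')$, where $a(y,y')=(f(y)-f(y'))/2$. These functions are centered, are bounded by 1, and satisfy (1). Their Gaussian limit is $G/\sqrt2$. We repeat § 4 for this class, conditionally on $\eta=(\eta_i)$.

We first need a conditional form of (8). For a finite class $\{a_j\}$ bounded by 1 and satisfying (1), let
$$U(\eta):=E_Q\max_j\Big(x_j+\sum_{i\le b}\varepsilon_ia_j(\eta_i)\Big),\qquad D_i(\eta):=E_Q\,\varepsilon_ia_J(\eta_i),$$
where $J$ is a maximizing index. For any vector $t$, the entropy bound for the measure proportional to $\sum t_i^2\delta_{\eta_i}$ gives $\sum t_iD_i\le K(\sum t_i^2)^{1/2}$. So $\sum D_i^2\le K$.

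Given another sample $\eta'$, delete the summands with $\eta_i'\ne\eta_i$, which does not increase $U(\eta')$, and then use $J$ as a competitor. This gives
$$U(\eta)-U(\eta')\le\sum_{i:\ \eta_i\ne\eta_i'}|D_i(\eta)|.$$
By Talagrand's convex distance inequality [3, Ch. 7], $\|U-EU\|_{L^q}\le K\sqrt q$. Hence, with a larger $K_1$, (8) holds in $L^q$ for $1\le q\le\ell$ when the expectation is conditional on $\eta$.

Take $q=c\ell$. For $c$ small enough, the conditional probability of each negligible event in § 4 has $L^q$ norm at most $e^{-\ell^2/(Kq)}\le n^{-10}$.

In the proof of (10), for each fixed $x$, the difference of the two conditional probabilities now has $L^q$ norm at most $\tau\ell/\sigma$. This difference depends only on the data in the block being replaced, while the conditional law of $x$ depends only on the other data. Minkowski's inequality therefore bounds its integral over $B$, in $L^q$, by $(\tau\ell/\sigma)\|\Pr(B\mid\eta)\|_{L^q}$.

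Thus (10) holds for conditional probabilities with $L^q$ norms on both sides. Define $\Delta$ using these norms. Then (11) and the last step of § 4 hold as written, and the difference in the theorem has $L^q$ norm at most $Kr_n$. Levels above $4\sqrt\ell$ follow by monotonicity and Fact 4.1, and countable classes by bounded convergence. Markov's inequality with $q=c\ell$ completes the proof. ∎

**COROLLARY 4.** *Let $\mathfrak F$ be as in Theorem 1, and suppose that some $f\in\mathfrak F$ has variance at least $v>0$. For $0<\alpha<1$, let $\widehat M$ be the $(1-\alpha)$-quantile of $\|\nu_n^0\|/\sqrt2$ under $Q$. Then*
$$\big|\Pr\{\|\nu_{2n}\|\le\widehat M\}-(1-\alpha)\big|\le K(p,C,v,\alpha)\,r_n\qquad\forall n\ge1.$$

*Proof.* Put $M_0=(1-\alpha)\sqrt v/2$, so that $\Pr\{\|G\|\le M_0\}\le(1-\alpha)/2$. Let $K$ be the constant of Theorem 3. By Lemma 4.4(a), whose bound passes to countable classes, the law of $\|G\|$ has no atoms above $M_0$. So for large $n$ there are $M_\pm\ge M_0$ with $\Pr\{\|G\|>M_\pm\}=\alpha\mp2Kr_n$. Theorem 3 gives $M_-\le\widehat M\le M_+$ with probability at least $1-2/n$. Now apply Theorem 1 at $M_-$ and $M_+$. ∎
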